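# Divergence and Resummation of Regular Perturbative Fiber-Optical Channel Models with Periodic Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—The first-order regular perturbative model of the optical fiber is known to overestimate capacity at high power. We ask whether raising the order $K$ of the perturbation removes the error. We consider band-limited periodic frames, ideal distributed amplification, Gaussian noise added at the receiver, and an average-power constraint. The answer is negative. *i)* With zero dispersion and a sampling receiver, the capacities converge as $K\to\infty$, but above an explicit power the limit is wrong and linear in the power. *ii)* With any nonzero dispersion, the capacities are unbounded in $K$ at every positive power. They grow linearly in $K$ for a sampling receiver, and at least as $K/\log^2K$ along a subsequence for a matched filter. *iii)* The failure can be repaired. We prove that the output of the dispersive nonlinear Schrödinger equation is a ratio of two entire functions of the nonlinear coefficient, with an explicit denominator. Truncating numerator and denominator separately gives models that converge at all powers. With a matched filter and a power normalization, their capacities converge to that of the exact channel.

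## I. Introduction

The capacity of the fiber-optical channel, which is governed by the nonlinear Schrödinger (NLS) equation, is unknown [2]. For discretized models, it is at most $\log(1+\mathrm{SNR})$ [3]. Half of this rate is asymptotically achievable, both without dispersion [4] and in a dispersive split-step model [5].

Much of the literature works instead with the expansion of the NLS solution in powers of the nonlinear coefficient $\gamma$. This regular perturbation series coincides with the Volterra series of the fiber [6], [7]. Its first-order truncation underlies many analyses of achievable rates [8], [9] and of capacity regions [10]. Truncation is known to violate energy conservation [11], and sufficient conditions for convergence are available for weak signals or short distances [12], [13].

Keykhosravi, Durisi, and Agrell [1] asked how such simplifications affect capacity. For zero dispersion and a sampling receiver, they showed that the first-order regular perturbative channel has capacity pre-log $3$, whereas exact noiseless propagation followed by the same noise has pre-log $1$. The pre-log $3$ reappears in a multiuser first-order model [10]. These results concern the first order and infinite power. They leave open the natural expectation that, at any fixed power, a model of sufficiently high order predicts capacity correctly.

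We show that this expectation is false, and we give a remedy. All results are for band-limited periodic frames and ideal distributed amplification. As in [1], the noise in the regular perturbative models is added at the receiver. The contributions are as follows.

First, in the setting of [1] we compute the limit of the order-$K$ capacity. It is correct up to a mean nonlinear phase shift of about half a radian, and wrong beyond it, although the series converges for every input.

Second, we prove that any nonzero dispersion makes the radius of convergence finite for almost every input. Under an average-power constraint, the capacities are unbounded in $K$ at *every* positive power. This holds for sampling and matched-filter receivers, and also in the limit of long frames. With a sampling receiver and a fixed frame length, it holds even for i.i.d. Gaussian inputs.

Third, we prove that multiplying the series by one explicit factor makes it converge for all complex $\gamma$. This gives a rational model, built from the same perturbation terms, that converges at every power. With a matched filter and a power normalization, its capacity converges to the correct value. This remains true for cascades of filtered sections, in which signal and noise interact.

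The factor is a tau function. We construct it by the classical dressing method [14] and the determinant formalism of [15], [16]. The closest works on this side are [17], which constructs the NLS flow for nondecaying data from tau functions on unbounded contours, and [18], which continues local holomorphic solutions meromorphically in the transverse variable. The ingredient added here is entire dependence on $\gamma$, with a bound on the growth. The use of rare strong symbols is familiar from flash signaling [19]. Probing a series at the opposite sign of its coupling goes back to Dyson [20].

Section II introduces the models, and Section III states the results. Section IV gives numerical examples, and Section V concludes. The proofs are in the appendices.

*Notation:* Random quantities are in boldface, $j=\sqrt{-1}$, and logarithms are natural. The Euclidean norm is $\|\cdot\|$. For a periodic function, $\|\cdot\|_{\rm w}$ is the sum of the moduli of its Fourier coefficients. Subscripts $z$ and $t$ denote derivatives. The letter $c$ denotes positive constants that may change from line to line.

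## II. Channel Models

With ideal distributed amplification, noiseless propagation obeys
$$a_z+j\frac{\beta_2}{2}a_{tt}-j\gamma|a|^2a=0,\qquad 0\le z\le L. \tag{1}$$
Here $\beta_2$ is the dispersion parameter and $\gamma>0$. We set $\eta=\gamma L$.

A frame has period $T$ and carries $n=2N+1\ge3$ symbols. The input is
$$a(0,t)=x(t)=\sum_{|l|\le N}\hat x_l\,e^{2\pi jlt/T}.$$
We identify it with the vector $x\in\mathbb C^n$ of its samples at the multiples of $T/n$. Then $\|x\|_{\rm w}\le\|x\|$.

For every real $\gamma$, (1) has a unique global smooth periodic solution, which conserves the power and the Hamiltonian [21]. Since the nonlinearity is polynomial, the solution is real-analytic in $\gamma\in\mathbb R$ and in the real and imaginary parts of $x$.

*Receivers:* The *sampling receiver* takes the $n$ samples of the output at the multiples of $T/n$. The *matched filter* first removes the harmonics $|l|>N$ and then samples. We write $\mathcal R$ for either map.

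*Exact-propagation channel (EPC):* This is the channel
$$\mathbf y=f(\mathbf x)+\mathbf n,\qquad f(x)=\mathcal R\,a(L,\cdot),\qquad \mathbf n\sim\mathcal{CN}(0,P_NI).$$

*Regular perturbative channel (RPC) of order $K$:* Substituting $a=\sum_k\gamma^ka_k$ into (1) determines the terms $a_k$ recursively, with $a_0(0,\cdot)=x$ and $a_k(0,\cdot)=0$ for $k\ge1$. The model is
$$\mathbf y=f_K(\mathbf x)+\mathbf n,\qquad f_K(x)=\mathcal R\sum_{k=0}^K\gamma^ka_k(L,\cdot).$$
Each $a_k$ is a polynomial, homogeneous of degree $k+1$ in $x$ and of degree $k$ in $x^*$. Linear propagation preserves $\|\cdot\|_{\rm w}$, so the series is majorized by the solution of $y'=\gamma y^3$. Hence
$$\|a_k(L,\cdot)\|_{\rm w}\le(2L)^k\|x\|_{\rm w}^{2k+1}. \tag{2}$$
For $\beta_2=0$ and the sampling receiver, the order-one RPC is the regular perturbative channel of [1], and the EPC is the logarithmic perturbative channel of [1].

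Frames are used independently. The capacity per sample is the supremum of $I(\mathbf x;\mathbf y)/n$ subject to $\mathrm E\|\mathbf x\|^2\le nP$. We denote it by $\mathcal C(P)$ for the EPC and by $\mathcal C_K(P)$ for the RPC.

The capacity $\mathcal C(P)$ is finite. For the matched filter, $\|f(x)\|\le\|x\|$ gives $\mathcal C(P)\le\log(1+P/P_N)$. For the sampling receiver, the conservation laws bound $\|f(x)\|$ by a polynomial in $\|x\|$, and (8) below applies.

## III. Analytical Results

### A. Capacity Analysis of the Zero-Dispersion RPC

**Theorem 1.** Let $\beta_2=0$ and use the sampling receiver. Put $P_c=\max\{0,\,1/(2\eta)-P_N\}$. Then
$$\lim_{K\to\infty}\mathcal C_K(P)=\begin{cases}\log(1+P/P_N),&P\le P_c,\\ \log(1+P_c/P_N)+2\eta(P-P_c),&P>P_c.\end{cases} \tag{3}$$

*Proof:* See Appendix I.

In this setting $\mathcal C(P)=\log(1+P/P_N)$ [1, Th. 4]. The limit is therefore correct if and only if $P\le P_c$.

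### B. Structure of the Dispersive Perturbation Series

For real $\gamma$, define
$$D(t)=\exp\left\{\frac12\int_0^L(L-z)\Big[\gamma\beta_2\big(\mathrm{Re}(a^*a_{tt})-|a_t|^2\big)-\gamma^2|a|^4\Big]dz\right\} \tag{4}$$
and $G(t)=D(t)\,a(L,t)$. Note that $D(t)>0$.

**Theorem 2.** Let $\beta_2\ne0$, and fix $t$.

(a) For every $x\in\mathbb C^n$, both $D(t)$ and $G(t)$ extend to entire functions of $\gamma$. There is a constant $c=c(\beta_2,L,T,n)$ such that, for all $\gamma\in\mathbb C$,
$$|D(t)|\le e^{c(1+|\gamma|\|x\|^2)^6},\qquad |G(t)|\le\|x\|\,e^{c(1+|\gamma|\|x\|^2)^6}. \tag{5}$$

(b) For almost every $x\in\mathbb C^n$, the meromorphic function $G(t)/D(t)$ has a pole. Equivalently, $\sum_k\gamma^ka_k(L,t)$ has a finite radius of convergence.

*Proof:* See Appendix II.

### C. Capacity Analysis of the Dispersive RPC

**Theorem 3.** Let $\beta_2\ne0$ and use the sampling receiver. There are constants $c_1,c_2>0$, depending only on $\beta_2,\gamma,L,T,n$, such that for every $P>0$,
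$$c_1\log(1+\eta P)\le\liminf_{K\to\infty}\frac{\mathcal C_K(P)}K\le\limsup_{K\to\infty}\frac{\mathcal C_K(P)}K\le c_2\log(1+\eta P).$$
Moreover, the fixed input $\mathbf x\sim\mathcal{CN}(0,PI)$ gives $\liminf_K I(\mathbf x;\mathbf y)/K>0$.

*Proof:* See Appendix III.

The sampling receiver aliases out-of-band mixing products. The next result shows that removing them does not restore convergence.

**Theorem 4.** Let $\beta_2\ne0$ and use the matched filter. There is a constant $c>0$, depending only on $\beta_2,\gamma,L,T,n$, such that for every $P>0$,
$$\limsup_{K\to\infty}\frac{\log^2K}{K}\,\mathcal C_K(P)\ge cP.$$

*Proof:* See Appendix IV.

The constants above depend on $n$, but the divergence is not an effect of short frames.

**Theorem 5.** Let $\beta_2\ne0$, and fix the bandwidth $W=n/T$. Let $\mathcal C_K^\infty(P)$ be the lower limit of $\mathcal C_K(P)$ as $n\to\infty$ through the odd multiples of $3$. There is a constant $c=c(\beta_2,\gamma,L,W)>0$ such that, for every $P>0$:

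- with the sampling receiver, $\mathcal C_K^\infty(P)\ge c\min\{1,\eta P\}K$ for all large $K$;
- with the matched filter, $\mathcal C_K^\infty(P)\ge c\min\{1,\eta P\}K/\log^{32}K$ for infinitely many $K$.

*Proof:* See Appendix V.

### D. Capacity Analysis of a Rational Perturbative Channel

Let $D_K$ and $G_K$ be the Taylor polynomials of degree $K$ in $\gamma$ of $D$ and $G$. By (4), they are computed from $a_0,\dots,a_K$, the same terms that define the RPC. Put
$$\tilde a_K(t)=\frac{G_K(t)}{\max\{D_K(t),1/K\}}. \tag{6}$$
Let $\tilde f_K(x)$ be the matched-filter output $\mathcal R\tilde a_K$, scaled down to norm $\|x\|$ whenever its norm is larger. Normalizing the power of a perturbative model was suggested in [1, Sec. V].

We allow a cascade of $n_s\ge1$ sections of length $L$, each followed by an in-line filter and independent $\mathcal{CN}(0,P_NI)$ noise:
$$\mathbf x_i=f(\mathbf x_{i-1})+\mathbf n_i,\qquad \mathbf x_0=\mathbf x,\qquad \mathbf y=\mathbf x_{n_s}.$$
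For $n_s=1$ this is the EPC. For $n_s>1$ it includes signal–noise interaction.

**Theorem 6.** Let $\beta_2\neq0$ and use the matched filter. On every bounded set of inputs, there is a constant $c$ such that
$$\sup_t|\tilde a_K(t)-a(L,t)|\le c^KK^{-K/6}$$
for all large $K$. For every fixed $n$, $n_s$, and $P$, the capacity of the cascade with $\tilde f_K$ in place of $f$ converges to the capacity of the exact cascade.

*Proof:* See Appendix VI.

## IV. Numerical Examples

We evaluate (3) for the parameters of [1], namely $\eta=6350\ \mathrm W^{-1}$ and $P_N=-21.3$ dBm. The threshold is $P_c=-11.5$ dBm. The table gives capacities in bits per sample.

| $P$ (dBm) | $-20$ | $-10$ | $-5$ | $0$ | $10$ |
|---|---|---|---|---|---|
| $\mathcal C(P)$ | 1.23 | 3.86 | 5.45 | 7.09 | 10.4 |
| $\lim_K\mathcal C_K(P)$ | 1.23 | 3.93 | 7.90 | 20.4 | 185 |

The excess comes from rare symbols of power about $K/\eta$. The truncated series amplifies them by about $e^K$, so each carries about $2K$ nats. Raising $K$ makes these symbols more expensive and more informative in the same proportion.

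## V. Discussion and Conclusion

The overestimate found in [1] is not specific to the first order or to high power. With dispersion and an average-power constraint, there is no positive power at which the capacities of the regular perturbative models converge. The perturbation terms nevertheless determine the channel at all powers, and (6) recovers it.

The results have several limits. They do not concern the accuracy of a fixed low-order model for a bounded constellation at moderate power. For the matched filter, divergence is proved only along a subsequence of orders. Theorem 6 identifies capacity as a limit but does not evaluate it, and its convergence is not claimed to be uniform in $n$. Finally, Theorem 2 relies on the integrability of (1), so it does not cover uncompensated loss within a section.

## Appendix I: Auxiliary Results and Proof of Theorem 1

### A. Auxiliary Results

*A lower bound.* Let $A_K(E)=\max_{\|x\|^2\le E}\|f_K(x)\|$, attained at $x_0$. Project the output onto the direction of $f_K(x_0)$. The map $f_K$ is continuous, vanishes at $0$, and commutes with phase rotations. Hence the projections of $f_K(\zeta x_0)$, $|\zeta|\le1$, cover the disc of radius $A_K(E)$.

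Making the projection uniform on this disc gives $I(\mathbf x;\mathbf y)\ge\log(A_K(E)^2/(eP_N))$. Mutual information is concave in the input law, so mixing with the zero input yields
$$n\,\mathcal C_K(P)\ge\min\Big\{1,\frac{nP}E\Big\}\log\frac{A_K(E)^2}{eP_N}. \tag{7}$$

*An upper bound.* Let $\mathbf y=\mathbf u+\mathbf n$, with $\mathbf n$ independent of $(\mathbf x,\mathbf u)$. Let $\mathbf v$ be a nonnegative integer-valued function of $\mathbf x$. Conditioning on $\mathbf v$ and using the Gaussian maximum-entropy bound gives
$$I(\mathbf x;\mathbf y)\le H(\mathbf v)+n\,\mathrm E\log\Big(1+\frac{\mathrm E[\|\mathbf u\|^2\mid\mathbf v]}{nP_N}\Big). \tag{8}$$
Also, $H(\mathbf v)\le\log(e(1+\mathrm E\mathbf v))$.

*Polynomials.* If $p(s)=\sum_{k\le K}p_ks^k$, then
$$|p_k|S^k\le6^K\max_{0\le s\le S}|p(s)|. \tag{9}$$
Indeed, the Bernstein–Walsh inequality bounds $|p|$ on $|s|\le S$ by $(3+2\sqrt2)^K\max_{[0,S]}|p|$, and Cauchy's estimate applies.

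We also use the multivariate Remez inequality [22]. If $p$ has degree $k$, $\mathcal B\subset\mathbb R^d$ is a ball, and $\mathcal S\subset\mathcal B$ has positive volume, then
$$\sup_{\mathcal B}|p|\le\big(4d\,\mathrm{vol}\,\mathcal B/\mathrm{vol}\,\mathcal S\big)^k\sup_{\mathcal S}|p|. \tag{10}$$

### B. Proof of Theorem 1

The samples decouple, so it suffices to treat the scalar channel with
$$f_K(x)=x\,e_K(j\eta|x|^2),\qquad e_K(u)=\sum_{k\le K}u^k/k!.$$
The right-hand side of (3) equals
$$\max_{0\le Q\le P}\{\log(1+Q/P_N)+2\eta(P-Q)\}. \tag{11}$$

*Achievability.* We have
$$e_K(jK)=\frac{(jK)^K}{K!}\sum_{i=0}^K(-j)^it_i,\qquad t_i=\prod_{l=0}^{i-1}(1-l/K).$$
The $t_i$ are nonincreasing, so for $K\ge2$ the real part of the sum is at least $t_0-t_2=1/K$. Thus $|e_K(jK)|\ge e^{K-1}K^{-3/2}$. The construction preceding (7) gives an input of peak power $K/\eta$ and rate at least $2K-O(\log K)$.

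Use this input with probability $\eta(P-Q)/K$, and use $\mathcal{CN}(0,Q)$ otherwise. Since $f_K\to f$ pointwise and mutual information is weakly lower semicontinuous, the Gaussian component has rate at least $\log(1+Q/P_N)-o(1)$. By concavity, $\liminf_K\mathcal C_K(P)$ is at least (11).

*Converse.* Fix $\epsilon>0$ and a large $E$. Put $\mathbf s=|\mathbf x|^2$. Let $\mathbf v=0$ if $\mathbf s\le E$, and $\mathbf v=\lceil\mathbf s\rceil$ otherwise. With $p=\Pr(\mathbf s>E)\le P/E$ and $H_{\rm b}$ the binary entropy,
$$H(\mathbf v)\le H_{\rm b}(p)+p\log(e(2+P/p))\le\epsilon$$
for all admissible inputs, once $E$ is large.

Let $Q=\mathrm E[\mathbf s;\mathbf s\le E]$. For large $K$, we have $|f_K(x)|^2\le(1+\epsilon)|x|^2$ whenever $|x|^2\le E$. Hence the event $\mathbf v=0$ contributes at most $\log(1+(1+\epsilon)Q/P_N)$ to (8).

For all $K$, we have $|f_K(x)|^2\le|x|^2e^{2\eta|x|^2}$. For large $E$ and $v>E$,
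$$\log(1+ve^{2\eta v}/P_N)\le(2\eta+\epsilon)(v-1).$$
The event $\mathbf v\ne0$ therefore contributes at most $(2\eta+\epsilon)(P-Q)$. Letting $K\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

## Appendix II: Proof of Theorem 2

Time shifts act unitarily on the inputs, so it suffices to treat the output time $0$. By homogeneity, we may assume $\|x\|\le1$ in part (a).

Put $\kappa=-(\beta_2/2)(2\pi/T)^2$, $\ell=\kappa L$, and $g=\gamma/(2\kappa)$. Rescale $t$ so that the period is $2\pi$, and use $\kappa z$ as the new distance variable. Then $q=a$ and $r=ga^*$ satisfy
$$q_z=j(q_{tt}+2q^2r),\qquad r_z=-j(r_{tt}+2r^2q). \tag{12}$$
Direct differentiation gives $(qr)_z=j(q_tr-qr_t)_t$ and $j(q_tr-qr_t)_z=\Pi_t$, where
$$\Pi=2q_tr_t-q_{tt}r-qr_{tt}-2q^2r^2.$$
In these variables,
$$(qr)_{zz}=\Pi_{tt},\qquad \log D(0)=\int_0^\ell(\ell-z)\,\Pi(z,0)\,dz. \tag{13}$$

Subsections A and B express the Taylor series of $D$ and $G$ through determinants. All identities there are between formal power series in $g$. Subsection C estimates the determinants.

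### A. Dressing

Let $\Gamma_\mu$ and $\Gamma_\nu$ be disjoint compact subsets of $\mathbb C$. Let $\mu$ and $\nu$ be power series in $g$ whose coefficients are complex measures on these sets, with $\nu=O(g)$. Put $\xi(w)=wt+jw^2z$ and
$$d\Sigma=\begin{pmatrix}0&e^{\xi}d\mu\\ e^{-\xi}d\nu&0\end{pmatrix},\qquad J=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Consider $2\times2$ matrix functions that satisfy
$$X(w)=X_0(w)+\int\frac{X(p)\,d\Sigma(p)}{w-p} \tag{14}$$
with $X_0$ polynomial in $w$. The first column is analytic off $\Gamma_\nu$ and is integrated only over $\Gamma_\mu$. The reverse holds for the second column. Since $\nu=O(g)$, iteration shows that each $X_0$ determines exactly one $X$.

This class of functions is closed under left multiplication by matrix polynomials. Since $\partial_t\,d\Sigma=p\,[d\Sigma,J]$ and $\partial_z\,d\Sigma=jp^2[d\Sigma,J]$, it is also closed under
$$X\mapsto X_t-wXJ\qquad\text{and}\qquad X\mapsto X_z-jw^2XJ.$$

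Let $M=I+M^{(1)}/w+M^{(2)}/w^2+\cdots$ be the solution with $X_0=I$. For now, *define* $q=M^{(1)}_{12}$ and $r=M^{(1)}_{21}$. Comparing polynomial parts gives
$$M_t=w[M,J]-\begin{pmatrix}0&q\\-r&0\end{pmatrix}M,\qquad M_z=jwM_t-jM^{(1)}_tM. \tag{15}$$
At order $1/w$, the first identity reads
$$\partial_tM^{(1)}_{22}=-\partial_tM^{(1)}_{11}=qr,\qquad M^{(2)}_{12}=q_t+qM^{(1)}_{22},\qquad M^{(2)}_{21}=-r_t+rM^{(1)}_{11}.$$
The second reads $M^{(1)}_z=j(M^{(2)}_t-M^{(1)}_tM^{(1)})$. After substitution, its off-diagonal entries are exactly (12).

For $s\in\Gamma_\nu$ and $p\in\Gamma_\mu$, define
$$(Uh)(s)=\int\frac{h(p)e^{\xi(p)}d\mu(p)}{s-p},\qquad (Vh)(p)=\int\frac{h(s)e^{-\xi(s)}d\nu(s)}{p-s}.$$
Let $\omega(h)=\int he^\xi d\mu$ and $\tau=\det(I-VU)$. We have $M_{11}=(I-VU)^{-1}1$ on $\Gamma_\mu$ and $q=\omega(M_{11})$. Therefore
$$\tau q=\det(I-VU+1\otimes\omega)-\tau. \tag{16}$$

The series $F=\log\tau$ is
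$$F=-\sum_{m\ge1}\frac1m\int\prod_{i=1}^m\frac{e^{\xi(p_i)-\xi(s_i)}\,d\mu(p_i)\,d\nu(s_i)}{(p_i-s_i)(s_i-p_{i+1})},\qquad p_{m+1}=p_1. \tag{17}$$
Differentiation in $t$ inserts the factor $\sum_i(p_i-s_i)$. By cyclic symmetry, it may be replaced by $m(p_1-s_1)$. This gives $F_t=-\int M_{12}e^{-\xi}d\nu=-M^{(1)}_{11}$, and hence the first of the identities
$$F_{tt}=qr,\qquad F_{zz}=\Pi. \tag{18}$$

For the second, note that $(F_{zz}-\Pi)_{tt}=0$ by (13). The series $F_{zz}-\Pi$ is a sum of terms of equal degree $m\ge1$ in $\mu$ and $\nu$. Each term is the integral of $\exp\sum_i(\xi(p_i)-\xi(s_i))$ against a rational kernel that does not depend on the measures. We may take this kernel symmetric in the $p_i$ and in the $s_i$. Choosing $\mu$ and $\nu/g$ to be arbitrary combinations of point masses shows that the kernel times $(\sum_ip_i-\sum_is_i)^2$ vanishes. Thus the kernel vanishes.

### B. Matching the Input

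Define $2\pi$-periodic series $u(t,w)$ and $v(t,w)$ by iterating
$$u=(w-\partial_t)^{-1}(x+gx^*u^2),\qquad v=(w+\partial_t)^{-1}(gx^*+xv^2). \tag{19}$$
At $t=0$, put $\rho=u/(1-uv)$ and $\sigma=v$. Their coefficients $\rho_i,\sigma_i$ of $g^i$ are rational in $w$ and vanish at infinity. The poles of these coefficients lie in $\{jl:l\in\mathbb Z,\ |l|\le(2i+1)N\}$.

Fix $k$ and work modulo $g^{k+1}$. Let $\Gamma_\nu$ be a finite union of positively oriented circles enclosing all these poles. Let $\Gamma_\mu$ consist of larger concentric circles that bound disjoint discs. Take
$$d\mu=\frac{\rho(p)\,dp}{2\pi j},\qquad d\nu=\frac{\sigma(s)\,ds}{2\pi j}.$$
The coefficients of $\tau$ and $q$ are iterated residues, so they do not depend on the choice of circles.

At $z=t=0$, Cauchy's formula gives $U1=U\sigma=0$ on $\Gamma_\nu$. Hence, for $w$ outside $\Gamma_\mu$, the solution of (14) is
$$M=\begin{pmatrix}1&\rho\\ \sigma&1+\rho\sigma\end{pmatrix}.$$
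In particular, $M_{12}/M_{22}=u$ and $M_{21}/M_{11}=v$ at $z=t=0$.

By (15), the ratios $m_1=M_{12}/M_{22}$ and $m_2=M_{21}/M_{11}$ satisfy
$$\partial_tm_1=wm_1-q-rm_1^2,\qquad \partial_tm_2=-wm_2+r+qm_2^2.$$
By (19), $u$ and $v$ satisfy the same equations with $(x,gx^*)$ in place of $(q,r)$. Expand at $w=\infty$. The coefficients of $w^{-i-1}$ in $m_1$ and $m_2$ are $\partial_t^iq$ and $(-1)^i\partial_t^ir$, plus universal polynomials in lower derivatives. By induction, $(q,r)$ and $(x,gx^*)$ have the same $t$-derivatives of all orders at the origin.

Every coefficient of $q$ and $r$ is entire in $(z,t)$, and so is every perturbation term. Equation (12) determines all $z$-derivatives from the data at $z=0$. Thus $(q,r)$ is the perturbation series for the input $x$.

Finally, evaluate (17) at the origin. As a function of each $p_i$, the integrand is analytic outside $\Gamma_\mu$ and is $O(p_i^{-3})$. Hence $F(0,0)=0$. For the same reason, only $m=1$ contributes to $F_z(0,0)$, and
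$$F_z(0,0)=j\iint\frac{p+s}{p-s}\,d\mu(p)\,d\nu(s)=jg|x(0)|^2.$$
Together with (13) and (18), this yields
$$D(0)=e^{-j\ell g|x(0)|^2}\tau(\ell,0),\qquad G(0)=e^{-j\ell g|x(0)|^2}(\tau q)(\ell,0). \tag{20}$$

### C. Proof of Part (a)

We bound the coefficient of $g^k$ in $\tau$ and $\tau q$, at $z=\ell$ and $|t|\le1$. In this subsection, constants depend only on $\ell$ and $N$.

*Contours.* Let $H$ be a sufficiently large number in $\mathbb Z+\frac12$, and put $R=H/512$. Let $\Gamma_\nu$ consist of the circle $|w|=H-\frac14$ and the circles
$$|w-jl|=\delta_l=\frac H{16|l|},\qquad H<|l|\le(2k+1)N.$$
Let $\Gamma_\mu$ consist of $|w|=H$ and the circles $|w-jl|=2\delta_l$. Write $d(w)$ for the distance from $w$ to $j\mathbb Z$. On all these circles,
$$|w|\,d(w)\ge H/32=16R,\qquad |\mathrm{Re}\,\xi(w)|\le cH^2. \tag{21}$$
On the small circles, the second bound holds because $|\mathrm{Im}\,w^2|\le c|l|\delta_l$.

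*Measures.* In the norm $\|\cdot\|_{\rm w}$, the operators $(w\mp\partial_t)^{-1}$ have norm $1/d(w)$. Applied to $x$ or $x^*$, they give norm at most $2/|w|$, because $x$ is band-limited. So $u$ and $v/g$ are majorized by the series solution of
$$y=2/|w|+|g|\,y^2/d(w).$$
By (21), this solution is at most $4/|w|$ for $|g|\le2R$. It follows that
$$\sum_i|\rho_i(w)|(2R)^i\le8/|w|,\qquad\sum_i|\sigma_i(w)|(2R)^i\le1.$$

On the small circle of $\Gamma_\nu$ around $jl$, discard the $\sigma_i$ with $(2i+1)N<|l|$. These terms are analytic inside that circle, as are all other factors that depend on $s$. Thus $\tau$ and $\tau q$ do not change. For $|g|\le R$, what remains of $\sigma$ on that circle is at most $2\cdot2^{-|l|/(2N)}$.

*Determinants.* Let the operators act on $L^2(\Gamma_\mu,\lambda)$, where $d\lambda=|dp|/|p|$. The mass of $\lambda$ is bounded independently of $H$ and $k$, and $|d\mu|\le2\,d\lambda$. Hence $|Uh|\le e^{cH^2}\|h\|$ on the large circle of $\Gamma_\nu$, and $|Uh|\le|l|e^{cH^2}\|h\|$ on the circle around $jl$.

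On a circle of $\Gamma_\nu$ with center $w_0$, expand the kernel of $V$ as
$$\frac1{p-s}=\sum_{i\ge0}\frac{(s-w_0)^i}{(p-w_0)^{i+1}}.$$
This writes $VU$ as a sum of rank-one operators. Their norms are at most
$$e^{cH^2}e^{-i/(4H)}\quad\text{(large circle)},\qquad e^{cH^2}|l|\,2^{-|l|/(2N)}2^{-i}\quad\text{(small circles)}.$$
The operator $1\otimes\omega$ has rank one and norm at most $e^{cH^2}$.

For rank-one operators $B_i$ with summable norms,
$$\Big|\det\Big(I+\sum_iB_i\Big)\Big|\le\prod_i(1+\|B_i\|).$$
This follows by expanding in principal minors and applying the Gram–Hadamard inequality. The large circle contributes $O(H^5)$ to the logarithm of the product, and the small circles contribute $O(H^6)$. By (16), the analytic functions that represent $\tau$ and $\tau q$ modulo $g^{k+1}$ are bounded by $e^{cH^6}$ on $|g|\le R$.

Cauchy's estimate now bounds the coefficients of $g^k$ by
$$e^{cH^6}(H/512)^{-k},$$
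for every $k$ and every large $H$. Taking $H$ comparable to $1+|g|$, with $H\ge1024|g|$, shows that $\tau(\ell,t)$ and $(\tau q)(\ell,t)$ are entire in $g$ and bounded by $e^{c(1+|g|)^6}$.

By (20), the Taylor series of $D(0)$ and $G(0)$ have the same properties. The functions $D(0)$ and $G(0)$ are real-analytic on the real axis, so they equal the sums of these series there. This proves (a).

### D. Proof of Part (b)

We first recall the modulational-instability calculation [23]. For $x_\epsilon(t)=1+\epsilon\cos t$ and real $g$, write
$$q=e^{2jgz}\big(1+\epsilon(b_1+jb_2)\cos t+O(\epsilon^2)\big)$$
with $b_1,b_2$ real. Then (12) gives $b_1'=b_2$ and $b_2'=(4g-1)b_1$. Thus
$$b_1(\ell)=\cosh\big(\ell\sqrt{4g-1}\big). \tag{22}$$

Suppose that the radius of convergence at $t=0$ is infinite on a set of inputs of positive measure. By Egorov's theorem, $|a_k(L,0)|^{1/k}\to0$ uniformly on a bounded set of positive measure. By (10), the same holds on every ball. By time-shift invariance, it holds uniformly in $t$. Hence, for every input, $q(\ell,t)$ and $r(\ell,t)$ are entire in $g$, uniformly in $t$.

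For $0<h\le1$, the function
$$\Phi(g)=\int_{-h}^h(h-|t|)\,(qr)(\ell,t)\,dt$$
is then entire. By (18),
$$e^{\Phi}=\tau(\ell,h)\,\tau(\ell,-h)/\tau(\ell,0)^2.$$
An entire quotient of entire functions of finite order has finite order. By Hadamard's theorem, $\Phi$ is therefore a polynomial.

For real $g$, we have $qr=g|q|^2$, so conservation of power gives $|\Phi(g)|\le c|g|$. Hence $\Phi(g)/g$ is constant. Dividing by $h^2$ and letting $h\to0$, we find that $|q(\ell,0)|^2$ does not depend on $g$, for any input.

For the input $x_\epsilon$, however, the derivative of $|q(\ell,0)|^2$ at $\epsilon=0$ is $2b_1(\ell)$. By (22), this depends on $g$, because $\ell\ne0$. The contradiction proves (b). ∎

## Appendix III: Proof of Theorem 3

Let $\psi(u)=u/e$ for $u\le e$, and $\psi(u)=\log u$ for $u\ge e$. This function is concave and dominates $\max\{0,\log u\}$. It is within constant factors of $\log(1+u)$.

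*Lower bound.* By Theorem 2, there is an input $x_*$ with $\|x_*\|=1$ for which $\sum_k\gamma^ka_k(L,0)$ has finite radius $\varrho$ and continues meromorphically to $\mathbb C$. Let $d$ be the highest order of its poles on $|\gamma|=\varrho$, and let $K_0$ be the number of poles of that order on this circle. Then
$$a_k(L,0)=\varrho^{-k}k^{d-1}\Big(\sum_{i=1}^{K_0}\alpha_i\zeta_i^k+o(1)\Big),$$
where $\alpha_i\ne0$ and the $\zeta_i$ are distinct and of modulus one. The Vandermonde matrix of the $\zeta_i$ is invertible. Hence, for all large $K$,
$$\max_{K-K_0<k\le K}|a_k(L,0)|\ge c\,\varrho^{-K}. \tag{23}$$

Apply (9) to the polynomial $\sum_{k\le K}(\gamma s)^ka_k(L,0)$ on $[E/2,E]$ or, more directly, to $\sum_{k\le K}\gamma^ka_k(L,0)\,\zeta^{2k+1}$ on $0\le\zeta\le\sqrt E$. The latter is the output sample at $t=0$ for the input $\zeta x_*$. With $E_0=36\varrho/\gamma$, we obtain, for every $E>0$ and all large $K$,
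$$A_K(E)\ge c(E)\,(E/E_0)^K. \tag{24}$$
Taking $E=\max\{eE_0,nP\}$ in (7) gives $\liminf_K\mathcal C_K(P)/K\ge(2/n)\,\psi(nP/E_0)$.

*Upper bound.* By (2),
$$A_K(E)^2\le n(K+1)^2E\max\{1,2\eta E\}^{2K}.$$
Use (8) with $\mathbf v=\lceil\|\mathbf x\|^2/\delta\rceil$. Jensen's inequality gives
$$\mathcal C_K(P)\le2K\psi\big(2\eta(nP+\delta)\big)+O(\log K).$$
Divide by $K$, let $K\to\infty$, and then let $\delta\to0$.

*Gaussian input.* Take $E=3(16n)^2E_0$. By (24) and (10), for large $K$ we have $\|f_K(x)\|\ge e^K$ on at least half of the ball $\|x\|^2\le E$. This event has Gaussian probability at least some $p>0$ that does not depend on $K$.

Write $\mathbf x=e^{j\boldsymbol\theta}\mathbf x'$, where $\mathbf x'\sim\mathcal{CN}(0,PI)$ and $\boldsymbol\theta$ is an independent uniform phase. Given $\mathbf x'$, project $\mathbf y$ onto the direction of $f_K(\mathbf x')$. The projection is a uniform point on a circle of radius $\|f_K(\mathbf x')\|$ plus Gaussian noise, so its density is at most $c/\|f_K(\mathbf x')\|$. Therefore
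$$I(\mathbf x;\mathbf y)\ge I(\boldsymbol\theta;\mathbf y\mid\mathbf x')\ge pK-O(1).\qquad∎$$

## Appendix IV: Proof of Theorem 4

We use the variables of Appendix II. Let $Y(\epsilon,g)$ be the coefficient of $e^{jt}$ in $q(\ell,\cdot)$ for the input $x_\epsilon$. The matched filter retains this harmonic. The coefficient $Y_k(\epsilon)$ of $g^k$ in $Y$ is a polynomial of degree at most $2k+1$. Put $m_k=\max_{-1\le\epsilon\le1}|Y_k(\epsilon)|$. We claim that
$$\limsup_{k\to\infty}\,m_k^{1/k}\log^2k>0. \tag{25}$$

Suppose not. Then $\sum_kg^kY_k$ converges for all $g$, and by real analyticity it equals $Y$ for all real $g$. The $Y_k$ do not depend on $g$, so we may choose $g=(\log K/\ell)^2>0$, whatever the sign of the physical parameter. For large $K$, we then have $g^km_k\le2^{-k}$ for all $k>K$.

Conservation of power gives $|Y|\le2$. Hence $|\sum_{k\le K}g^kY_k|\le3$ on $[-1,1]$. Bernstein's inequality $|p'(0)|\le\deg p\cdot\max_{[-1,1]}|p|$ yields
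$$|\partial_\epsilon Y(0,g)|\le3(2K+1)+\sum_{k>K}(2k+1)2^{-k}=O(K).$$
Termwise differentiation is justified by Markov's inequality for polynomials. On the other hand, (22) gives
$$|\partial_\epsilon Y(0,g)|\ge\tfrac12\cosh\sqrt{4\log^2K-\ell^2}\ge cK^2.$$
This contradiction proves (25).

Thus $m_K\ge(c/\log^2K)^K$ for infinitely many $K$. Return to the physical value of $g$, and apply (9) to the output harmonic as a polynomial in the amplitude of the maximizing $x_\epsilon$. For a suitable constant $E_1$, this gives $A_K(E_1\log^2K)\ge e^K$ for infinitely many $K$. By (7), for these $K$,
$$\mathcal C_K(P)\ge\frac{P\,(2K-O(1))}{E_1\log^2K}.\qquad∎$$

## Appendix V: Proof of Theorem 5

Let $n=3m$ with $m$ odd. Normalize as in Appendix II with respect to the short frame of three samples. The long frame then has period $2\pi m$, and its frequencies are the points of $\mathbb Z/m$ in $(-\frac32,\frac32)$. No constant below depends on $m$.

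*Pilot.* For a $2\pi$-periodic output, let $\lambda$ denote evaluation at $t=0$ (sampling receiver) or the coefficient of $e^{jt}$ (matched filter). By (23) and (25), there are a short-frame input $x_*$ with $\|x_*\|_{\rm w}\le2$ and an index $k$ with $K-K_0<k\le K$ such that
$$|\gamma^k\lambda(a_k(L,\cdot))|\ge\Lambda^{-K}. \tag{26}$$
For the sampling receiver, this holds for all large $K$ with a constant $\Lambda\ge2$. For the matched filter, it holds for infinitely many $K$ with $\Lambda=c\log^2K$.

*Modulation.* Let $S=c_0\Lambda^{16}$, where $c_0$ is a large constant. We transmit $\sqrt s\,x_*(t)(1+\mathbf b(t))$, where $s\le S$ and
$$\mathbf b(t)=\sum_{\theta\in\Theta}\big(\mathbf b_\theta e^{j\theta t}+\mathbf b_\theta^*e^{-j\theta t}\big),\qquad\Theta\subset(0,\tfrac12)\cap\mathbb Z/m.$$
The $\mathbf b_\theta$ are i.i.d. $\mathcal{CN}(0,\sigma^2/(2|\Theta|))$ with $\sigma\le1$, and we write $\mathbf b_{-\theta}=\mathbf b_\theta^*$. The input is in band and has average power at most $8S$.

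The receiver forms $m$ values at $t=2\pi i$, $0\le i<m$. The sampling receiver keeps every third sample. The matched filter first restricts its output to the frequencies in $(\frac12,\frac32)$. In both cases the noise variance is at most $P_N$, and the noiseless values have the form
$$\sum_{d=0}^{2K+1}\ \sum_{\theta_1,\dots,\theta_d\in\pm\Theta}h_d(\theta_1,\dots,\theta_d)\,\mathbf b_{\theta_1}\cdots\mathbf b_{\theta_d}\,e^{2\pi ji(\theta_1+\dots+\theta_d)}. \tag{27}$$
The majorant behind (2) gives $|h_d|\le(2K+1)^d(cS)^K$.

*Linear gain.* The function $h_1$ on $[0,\frac12)$ does not depend on $m$. It is a finite sum of iterated integrals of exponentials, so it extends to an entire function. In each integral, $\theta$ enters only through propagators at frequencies $\theta+l$ with $|l|\le2K+1$, over a total distance $|\ell|$. Hence $|h_1(\theta)|\le(cS)^K$ for complex $|\theta|\le3$. Enlarge $c$ to serve in both bounds, and call this quantity $B=(cS)^K$.

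At $\theta=0$, the modulation merely rescales the pilot, so
$$h_1(0)=\sum_{k\le K}(2k+1)s^{k+1/2}\gamma^k\lambda(a_k(L,\cdot)).$$
By (9) and (26), for large $K$ we can choose $s\le S$ with $|h_1(0)|\ge(S/(c\Lambda))^K$.

We use the following case of Cartan's minimum-modulus theorem [24, Ch. I, Th. 11]. If $h$ is analytic, $h(0)\neq0$, and $|h|\le B$ on $|\theta|\le3$, then $|h(\theta)|\ge|h(0)|^8B^{-7}$ on $|\theta|\le\frac12$, outside discs whose radii sum to at most $\frac18$.

Take $\sigma=B^{-1/2}$. On an open subset of $(0,\frac12)$ of measure at least $\frac14$, we obtain
$$\sigma|h_1(\theta)|>\big(\sqrt S/(c\Lambda^8)\big)^K\ge e^K,$$
provided $c_0$ is large. Let $\Theta$ consist of the points of $\mathbb Z/m$ in this subset. Then $|\Theta|\ge m/8$ for large $m$.

*Distortion and rate.* All joint moments of the $\mathbf b_\theta$ are nonnegative. The term of degree $d$ in (27) therefore has second moment at most
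$$\sup|h_d|^2\,\mathrm E\,\mathbf b(0)^{2d}\le\sup|h_d|^2\,d^d\sigma^{2d}.$$
Since $B\sigma^2=1$, the terms with $d\ge2$ and the noise have total mean square at most some $\Delta=O(K^8)$.

Take the discrete Fourier transform of the $m$ values, normalized by $1/m$. At $\theta\in\Theta$ it equals $h_1(\theta)\mathbf b_\theta+\mathbf e_\theta$, and Parseval's identity gives $\sum_\theta\mathrm E|\mathbf e_\theta|^2\le\Delta$. Independence of the $\mathbf b_\theta$, the Gaussian maximum-entropy bound, and Jensen's inequality give
$$I(\mathbf x;\mathbf y)\ge\sum_{\theta\in\Theta}\log\frac{|h_1(\theta)|^2\sigma^2}{2|\Theta|\,\mathrm E|\mathbf e_\theta|^2}\ge|\Theta|\log\frac{e^{2K}}{2\Delta}.$$
For large $K$, this is at least $nK/13$. Mixing with the zero frame gives $\mathcal C_K^\infty(P)\ge\min\{1,P/(8S)\}K/13$. Substituting the two values of $\Lambda$ completes the proof. ∎

## Appendix VI: Proof of Theorem 6

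*Convergence of the model.* By (5) and Cauchy's estimate, on a bounded set of inputs the coefficients of $\gamma^k$ in $D$ and $G$ are at most $c^kk^{-k/6}$ for $k\geq1$. On such a set, $D$ is bounded away from zero by continuity and compactness. This proves the error bound.

The normalization projects onto the ball of radius $\|x\|$, which contains $f(x)$. Thus $\tilde f_K\to f$ uniformly on bounded sets, and neither map increases the norm.

*Reduction to bounded inputs.* Condition on whether $\|\mathbf x\|^2>E$. This event has probability $p\le nP/E$. In any of the cascades, the event and its indicator contribute at most
$$H_{\rm b}(p)+pn\log\big(n_s+P/(pP_N)\big)$$
to the mutual information. This tends to zero as $E\to\infty$, uniformly in $K$ and in the input law. The conditional law given $\|\mathbf x\|^2\le E$ still satisfies the power constraint. It therefore suffices to prove convergence under the additional constraint $\|\mathbf x\|^2\le E$, for each fixed $E$.

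*Continuity of mutual information.* Drive the exact and approximate cascades with the same input and noise. Let $\mathbf u$ and $\mathbf u'$ be their signals just before the last noise vector $\mathbf n$ is added. Locally uniform convergence, the norm bounds, and dominated convergence give $\mathrm E\|\mathbf u-\mathbf u'\|^2\le\epsilon_K\to0$, uniformly over inputs with $\|\mathbf x\|^2\le E$.

Split $\mathbf n=\mathbf n'+\mathbf n''$ into independent Gaussian vectors with variances $(1-\delta)P_N$ and $\delta P_N$ per sample. Then
$$\begin{aligned}I(\mathbf x;\mathbf u'+\mathbf n)&\le I(\mathbf x;\mathbf u+\mathbf n',\,\mathbf u'-\mathbf u+\mathbf n'')\\&\le I(\mathbf x;\mathbf u+\mathbf n')+n\log\big(1+\epsilon_K/(n\delta P_N)\big).\end{aligned}$$
Furthermore,
$$\begin{aligned}I(\mathbf x;\mathbf u+\mathbf n')&\le I(\mathbf x;\mathbf u+\mathbf n,\mathbf n'')\\&\le I(\mathbf x;\mathbf u+\mathbf n)+h(\mathbf n'')-h(\mathbf n''\mid\mathbf n)\\&=I(\mathbf x;\mathbf u+\mathbf n)-n\log(1-\delta).\end{aligned}$$
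The same bounds hold with $\mathbf u$ and $\mathbf u'$ exchanged. Letting $K\to\infty$ and then $\delta\to0$ completes the proof. ∎

## References

[1] K. Keykhosravi, G. Durisi, and E. Agrell, "Bounds on the per-sample capacity of zero-dispersion simplified fiber-optical channel models," arXiv:1708.03102.

[2] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, "Capacity limits of optical fiber networks," *J. Lightw. Technol.*, vol. 28, 2010.

[3] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," arXiv:1503.07652.

[4] M. I. Yousefi and F. R. Kschischang, "On the per-sample capacity of nondispersive optical fibers," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," arXiv:2011.11341.

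[6] K. V. Peddanarappagari and M. Brandt-Pearce, "Volterra series transfer function of single-mode fibers," *J. Lightw. Technol.*, vol. 15, 1997.

[7] A. Vannucci, P. Serena, and A. Bononi, "The RP method: A new tool for the iterative solution of the nonlinear Schrödinger equation," *J. Lightw. Technol.*, vol. 20, 2002.

[8] A. Mecozzi and R.-J. Essiambre, "Nonlinear Shannon limit in pseudolinear coherent systems," *J. Lightw. Technol.*, vol. 30, 2012.

[9] F. J. García-Gómez and G. Kramer, "Mismatched models to lower bound the capacity of optical fiber channels," arXiv:2004.04709.

[10] V. Ramachandran, "Capacity bounds for optical interference channels subject to average power constraints," arXiv:2610.19715.

[11] B. Xu and M. Brandt-Pearce, "Modified Volterra series transfer function method," *IEEE Photon. Technol. Lett.*, vol. 14, 2002.

[12] L. N. Binh, "Linear and nonlinear transfer functions of single mode fiber for optical transmission systems," *J. Opt. Soc. Amer. A*, vol. 26, 2009.

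[13] M. Christ, "Power series solution of a nonlinear Schrödinger equation," arXiv:math/0503368.

[14] V. E. Zakharov and A. B. Shabat, "Integration of nonlinear equations of mathematical physics by the method of inverse scattering. II," *Funct. Anal. Appl.*, vol. 13, 1979.

[15] R. Hirota, "Exact envelope-soliton solutions of a nonlinear wave equation," *J. Math. Phys.*, vol. 14, 1973.

[16] G. Segal and G. Wilson, "Loop groups and equations of KdV type," *Publ. Math. IHÉS*, vol. 61, 1985.

[17] S. Kotani, Y. Wang, J. Xu, and S. Zhang, "Global flows for the cubic nonlinear Schrödinger equation without decay assumptions," arXiv:2609.23324.

[18] A. V. Domrin, "Meromorphic extension of solutions of soliton equations," *Izv. Math.*, vol. 74, 2010.

[19] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[20] F. J. Dyson, "Divergence of perturbation theory in quantum electrodynamics," *Phys. Rev.*, vol. 85, 1952.

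[21] J. Bourgain, "Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. I," *Geom. Funct. Anal.*, vol. 3, 1993.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[23] G. P. Agrawal, *Nonlinear Fiber Optics*, 4th ed. Academic Press, 2007.

[24] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. Amer. Math. Soc., 1980.
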